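# A weighted two-step linesearch with small tolerance on ill-conditioned least squares problems: a threshold at weight one half

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hanjing, Jailoka and Suantai introduced a linesearch for the double forward-backward algorithm that gives weights $\mu$ and $1-\mu$ to two consecutive gradient differences. We ask which stepsizes $\alpha_k$ it returns in the long run, and how they depend on the weight. We treat the algorithm without inertia on convex quadratic objectives in a Hilbert space. Let $m$ and $L$ be the ends of the part of the spectrum that remains present in the gradients. For every $\mu\in(0,\frac12)$ there are $\varepsilon,C>0$, depending only on $\mu$, with the following property. If the tolerance $\delta$, the reduction factor $\theta$ and the first trial stepsize $\sigma$ satisfy $\delta\le\varepsilon$, $1-\theta\le\varepsilon$, $\sigma m\le\varepsilon\delta$ and $\sigma L\ge3$, then $\limsup_k|\alpha_k(m+L)-2|\le C(1-\theta)$. Thus the linesearch finds the stepsize $2/(m+L)$, up to the resolution of its grid. This statement is false for every $\mu\in[\frac12,1)$: there are strongly convex problems in the plane, with $\sigma L$ arbitrarily large, on which $\sigma$ is accepted at every second iteration.

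**Keywords:** forward-backward methods; linesearches; least squares problems; asymptotic stepsizes

**Mathematics Subject Classification:** 65K05, 90C20, 90C25

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. Consider the problem of minimizing $f_1+f_2$ over $\mathcal H$, where both functions are proper, lower semi-continuous and convex, and $f_1$ is differentiable. The forward-backward operator is $FB_\alpha:=\operatorname{prox}_{\alpha f_2}(I-\alpha\nabla f_1)$.

Bello Cruz and Nghia [3] chose $\alpha$ by comparing one gradient difference with one step (see also Salzo [10]). Kankam et al. [7] took two steps with the same $\alpha$ and tested the larger of the two gradient differences. Hanjing et al. [6] replaced the maximum by a weighted mean.

**Linesearch 1** ([6, Linesearch 3]). Given $x$, $\sigma>0$, $\delta>0$ and $\theta,\mu\in(0,1)$, return the first $\alpha$ in the list $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which $z=FB_\alpha(x)$ and $y=FB_\alpha(z)$ satisfy
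$$\alpha\big\{\mu\|\nabla f_1(z)-\nabla f_1(x)\|+(1-\mu)\|\nabla f_1(y)-\nabla f_1(z)\|\big\}\le\delta\big(\|z-x\|+\|y-z\|\big).\tag{1.1}$$

We also allow $\theta=1$, which will mean that the largest $\alpha\in(0,\sigma]$ satisfying (1.1) is returned.

**Method 1** ([6, Method 6]). For $k\ge1$, let $\alpha_k$ be the output of Linesearch 1 at $x_k$, and put $x_{k+1}=FB_{\alpha_k}(FB_{\alpha_k}(x_k))$.

Weak convergence of this method, and of an inertial version, is studied in [6] for $\mu\le\frac12$ and $\delta<\mu/4$. When $\nabla f_1$ is $L$-Lipschitz, [6, Proposition 3.5] gives $\min\{\sigma,\delta\theta/L\}\le\alpha_k\le\sigma$. The weight was introduced to make the test easier to pass, but it does not appear in these bounds. This suggests a question.

*Which stepsizes does Linesearch 1 return in the long run, and does the weight affect them?*

For stepsizes given by a formula, such questions are classical on quadratics. Akaike [1] and Forsythe [5] showed that steepest descent with exact linesearch ends in a zigzag determined by the extreme eigenvectors. Pronzato et al. [8] extended this to a family of rules and to Hilbert spaces. Dai and Yang [4] proved that, for a positive definite matrix $H$, the stepsize $\|g_k\|/\|Hg_k\|$ tends to the optimal constant stepsize. Arora et al. [2] proved that normalized gradient descent approaches a two-cycle. On the other hand, experiments in [9, 11] show that shortening or repeating the exact step can give irregular and much faster iterations. Method 1 with small $\delta$ uses steps that are short, repeated, implicitly defined and rounded to a grid, so none of these results applies to it.

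We answer the question for quadratic $f_1$ and $f_2=0$, when $\delta$ and $1-\theta$ are small and the problem is ill-conditioned, in the sense of Hypothesis (H) below.

- For $\mu<\frac12$, the stepsizes lock onto $2/(m+L)$ with relative error $O(1-\theta)$ (Theorem 3.5). The result is global, allows $m=0$, and has constants that depend only on $\mu$.
- For every $\mu\ge\frac12$, locking can fail, and the mean stepsize can be an arbitrarily large multiple of $1/L$ (Theorem 3.6).
- For $\mu$ slightly above $\frac12$, it fails on an open set of starting points for every sufficiently ill-conditioned positive definite matrix, when $\sigma L$ is fixed in $[3,4+2\sqrt2)$ (Proposition 3.7).

The idea of first bounding spectral pieces of the gradient comes from the preparation phase in [2]. The rest of our argument uses an inequality that identifies what can precede a nearly longest step, followed by an induction backwards in time.

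Section 2 contains the tools and Section 3 the results. Section 4 applies them to image restoration and regression.

## 2. Notations and tools

Let $H$ be a bounded, self-adjoint, positive semidefinite operator on $\mathcal H$, with spectral projections $E(J)$. For $g\ne0$, let $\Sigma(g)$ be the support of the spectral measure $J\mapsto\|E(J)g\|^2$. The quantity $\|\varphi(H)g\|^2$ is the integral of $\varphi^2$ against this measure, so pointwise inequalities between functions give inequalities between norms.

**Lemma 2.1.** *Let $g_{k+1}=(I-\alpha_kH)^2g_k$ and $\gamma<1$. Suppose that, for all large $k$, $E(J')g_k\neq0$ and*
$$\sup_{\lambda\in J}|1-\alpha_k\lambda|\le\gamma\inf_{\lambda\in J'}|1-\alpha_k\lambda|.$$
*Then $\|E(J)g_k\|=o(\|g_k\|)$.*

*Proof.* Eventually, each step multiplies $\|E(J)g_k\|/\|E(J')g_k\|$ by at most $\gamma^2$. □

**Lemma 2.2.** *Let $0\ne v=E((2,\infty))v$, $\nu\le2$ and $v'=(H-\nu)^2v$. Then $\|Hv\|/\|v\|\le\|Hv'\|/\|v'\|$.*

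*Proof.* The functions $\lambda^2$ and $(\lambda-\nu)^4$ are increasing on $(2,\infty)$. Apply Chebyshev's integral inequality to the spectral measure of $v$. □

The function $\psi(\lambda):=\lambda/(\lambda-1)^2$ is convex and decreasing on $(1,\infty)$. For $\tau\ge3$, put
$$B_\tau:=(2,\infty)\cap\Big[\frac\tau4,\frac{5\tau}3\Big],\qquad
\psi_\tau(\lambda):=\begin{cases}\psi(\max\{\lambda,\tau-1\}),&\lambda\in B_\tau,\\0,&\text{otherwise.}\end{cases}$$
The following inequality is our main tool.

**Lemma 2.3.** *Let $\nu\ge1$, $\tau=\max\{3,\nu\}$ and $v=E((2,\infty))v$. Then*
$$\|v\|+\|(H/\nu-I)v\|\le\nu\max\big\{\|\psi_\tau(H)v\|,\ \|H(H/\nu-I)^2v\|\big\}.$$

*Proof.* For $\lambda>2$, put
$$d=\lambda-\nu,\qquad p=\frac{\nu^2\psi_\tau(\lambda)}{\nu+1},\qquad q=\frac{\lambda d^2}{\nu+1}.$$
We claim that
$$\nu+d^2\le\nu p^2+q^2.\tag{2.1}$$
Let $M$ be the maximum in the statement. The Cauchy–Schwarz inequality and (2.1) give
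$$\big(\nu\|v\|+\|(H-\nu)v\|\big)^2\le(\nu+1)\big(\nu\|v\|^2+\|(H-\nu)v\|^2\big)\le\nu^4M^2,$$
which is the assertion.

To prove (2.1), set $a=(\nu+2)/(\nu+1)\geq1$, $e=d-1$ and $P(\lambda)=\nu^2\psi(\lambda)/(\nu+1)$. The tangent to $P$ at $\nu+1$ gives $P\ge1-ae/\nu$. Since $P^2\ge2P-1$,
$$\nu P(\lambda)^2\ge\nu-2ae.\tag{2.2}$$
Direct expansion gives
$$q=1+(1+a)e+\frac{e^2(\lambda+2)}{\nu+1}\ge1+(1+a)e.\tag{2.3}$$
When $d<0$, we also have
$$q=\frac{\lambda d^2}{\lambda+|d|+1}\ge\frac{2d^2}{3+|d|}.\tag{2.4}$$

*Case 1: $\tau-1\le\lambda\le5\tau/3$.* Here $p=P(\lambda)$ and $d\ge-1$. If $e\ge-1/(1+a)$, then (2.3) gives $q^2\ge1+2(1+a)e+e^2$, and adding (2.2) proves (2.1). Otherwise $|d|\le1$, and (2.2) gives $\nu p^2\ge\nu+2a/(1+a)\ge\nu+1$.

*Case 2: $\tau/4\le\lambda<\tau-1$.* Here $\tau=\nu$, $d<0$ and $p=P(\nu-1)$. Thus $\nu p^2\ge\nu+4$, by (2.2) at the point $\nu-1$. If $|d|\ge3$, then $q\ge|d|$ by (2.4). If $|d|<3$, then $q\ge d^2/3$, so $d^2-q^2\le9/4$.

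*Case 3: $\lambda>5\tau/3$.* Here $d>2\tau/3\ge2$ and $q\ge d^2$. Hence $q^2-d^2\ge3d^2\ge\nu$.

*Case 4: $\lambda<\tau/4$.* Here $\nu=\tau>8$ and $-d>3\nu/4>6$. By (2.4), $q\ge4|d|/3$, so $q^2-d^2\ge7\nu^2/16\ge\nu$. □

## 3. Stepsizes and convergence analysis

From now on $f_1(x)=\frac12\langle Hx,x\rangle-\langle b,x\rangle$ and $f_2=0$. At a point with gradient $g$, the test (1.1) reads
$$\alpha\big\{\mu\|Hg\|+(1-\mu)\|H(I-\alpha H)g\|\big\}\le\delta\big(\|g\|+\|(I-\alpha H)g\|\big).\tag{3.1}$$
It holds whenever $\alpha\|H\|\le\delta$, so $\inf_k\alpha_k>0$. If $\alpha_k<\sigma$, then by continuity there is
$$\alpha_k'\in[\alpha_k,\alpha_k/\theta]\quad\text{at which (3.1) is an equality.}\tag{3.2}$$

The gradients $g_k:=\nabla f_1(x_k)$ satisfy $g_{k+1}=(I-\alpha_kH)^2g_k$. Therefore
$$\Sigma(g_k)\setminus\{1/\alpha_k\}\subseteq\Sigma(g_{k+1})\subseteq\Sigma(g_k).$$
Assume $g_1\ne0$ and put $m:=\min\Sigma(g_1)$. If $\sigma m<1$, then $m\in\Sigma(g_k)$ for all $k$, and we may define
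$$L:=\lim_{k\to\infty}\max\Sigma(g_k).$$
This equals $\max\Sigma(g_1)$, unless that point is isolated in $\Sigma(g_1)$ and some step removes it exactly. Our hypothesis is

**(H)** $\quad\delta\le\varepsilon,\qquad1-\theta\le\varepsilon,\qquad\sigma m\le\varepsilon\delta,\qquad\sigma L\ge3.$

When $m=0$, it places no upper bound on $\sigma$.

Until the end of Theorem 3.5, we fix $\mu\in(0,\frac12)$ and assume (H) with $\varepsilon$ sufficiently small in terms of $\mu$. The constants in $O(\cdot)$ and the constants $C_i$ depend only on $\mu$. The symbol $o(\cdot)$ and the phrase "for large $k$" refer to $k\to\infty$ with all data fixed. Put
$$\nu_k:=\frac1{\alpha_k},\qquad w_k:=\frac{Hg_k}{4\delta\|g_k\|},\qquad T_\nu(w):=2\mu\nu\|w\|+2(1-\mu)\|(H-\nu)w\|.$$

**Lemma 3.1.** *The following statements hold.*

*(i) Both $\alpha_k\|Hg_k\|$ and $\|g_{k+1}-g_k\|$ are $O(\delta)\|g_k\|$.*

*(ii) $T_{\nu_k}(w_k)\le(1+O(\varepsilon))\nu_k^2$. If $\alpha_k<\sigma$, then $T_{\nu_k}(w_k)=(1+O(\varepsilon))\nu_k^2$.*

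*(iii) $\alpha_k<\sigma$ for infinitely many $k$.*

*Proof.* If (3.1) holds, then $\mu\alpha\|Hg\|\le\delta(2\|g\|+\alpha\|Hg\|)$. Hence $\alpha\|Hg\|=O(\delta)\|g\|$, and (3.1) then gives $\alpha\|H(I-\alpha H)g\|=O(\delta)\|g\|$. This proves (i).

With $\nu=1/\alpha$, the test at $x_k$ is
$$\frac{T_\nu(w_k)}{\nu^2}\le\frac12\Big(1+\frac{\|(I-\alpha H)g_k\|}{\|g_k\|}\Big).$$
Whenever it holds, its right side is $1+O(\delta)$. This gives the first part of (ii). The second follows from (3.2), because $|T_\nu(w)-T_{\nu'}(w)|\le2|\nu-\nu'|\,\|w\|$ and $\|w_k\|=O(\nu_k)$.

Suppose that $\alpha_k=\sigma$ for all large $k$. Since $\sigma L\ge3$, the vectors $E([\frac5{2\sigma},\infty))g_k$ are nonzero, and their norms eventually grow by a factor of at least $9/4$ per step. This contradicts (i). □

Multiplying $f_1$ by a positive constant and dividing $\sigma$ by it changes neither the iterates nor the numbers $\sigma m$, $\sigma L$ and $\alpha_kL$. We may therefore assume that
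$$\liminf_{k\to\infty}\nu_k=1+\varepsilon.\tag{3.3}$$
Then $1/\sigma\le1+\varepsilon$, so $m\le2\varepsilon\delta$. Also $\nu_k\ge1+\varepsilon/2$ for large $k$. The vectors $v_k:=E((2,\infty))w_k$ satisfy
$$v_{k+1}=c_k(H/\nu_k-I)^2v_k,\qquad c_k:=\frac{\|g_k\|}{\|g_{k+1}\|}=1+O(\varepsilon).\tag{3.4}$$

**Lemma 3.2.** *For large $k$, Lemma 3.1(ii) holds with $v_k$ in place of $w_k$, and $v_k\ne0$.*

*Proof.* Put $\eta=\varepsilon\delta$, so that $m+2\eta\le4\varepsilon\delta\le\varepsilon$. For large $k$ we have $|\nu_k-\lambda|\le\nu_k-m-2\eta$ on $J=[m+2\eta,2]$, and $|\nu_k-\lambda|\ge\nu_k-m-\eta$ on $J'=[m,m+\eta]$. Since $\{\nu_k\}$ is bounded, Lemma 2.1 gives
$$\|w_k-v_k\|\le\frac{m+2\eta}{4\delta}+o(1)\le2\varepsilon$$
for large $k$. Hence $T_{\nu_k}(w_k-v_k)\le4\varepsilon\nu_k\le4\varepsilon\nu_k^2$, which proves the first claim.

By Lemma 3.1(iii), it follows that $v_k\ne0$ infinitely often. By (3.4), no $v_k$ is zero. □

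**Lemma 3.3.** *For large $k$, $\ \sup_{\tau\ge3}\|\psi_\tau(H)v_k\|\le1+O(\varepsilon)$.*

*Proof.* Fix $\tau\ge3$ and put
$$U_k:=\frac{\|\psi_\tau(H)Hg_k\|}{4\delta\|E([0,\tau/8])g_k\|}\ \ge\ \|\psi_\tau(H)v_k\|.$$
For each fixed $k$, this is bounded uniformly in $\tau$, since $\psi_\tau\le2$ and $m<3/8$. Let $k$ be large enough that $\nu:=\nu_k\ge1$ and Lemma 3.2 applies.

Suppose first that $\nu\ge\tau$. On $B_\tau$,
$$|1-\lambda/\nu|\le\max\Big\{1-\frac\tau{4\nu},\frac23\Big\}=1-\frac\tau{4\nu},$$
whereas $1-\lambda/\nu\ge1-\tau/(8\nu)$ on $[0,\tau/8]$. Thus $U_{k+1}\le\gamma U_k$, where $\gamma:=1-3/(8\sup_j\nu_j)<1$.

Suppose next that $\nu<\tau$. For $\lambda\in B_\tau$, put $x=|\lambda-\nu|$ and $X=\max\{\lambda,\tau-1\}-1$. Then $X\ge1$ and $x\le X$. Since $\mu<\frac12$,
$$\psi_\tau(\lambda)x^2=\frac{x^2}X+\frac{x^2}{X^2}\le x+\min\{1,x\}\le2\mu\nu+2(1-\mu)x.$$
By (3.4) and Lemma 3.2,
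$$\|\psi_\tau(H)v_{k+1}\|\le c_kT_\nu(v_k)/\nu^2\le1+O(\varepsilon).$$
Moreover, Lemma 3.1(i) and $\tau>\nu$ give
$$\|E((\tau/8,\infty))g_{k+1}\|\le\frac8\tau\|Hg_k\|+\|g_{k+1}-g_k\|=O(\delta)\|g_{k+1}\|.$$
Consequently $U_{k+1}\le1+O(\varepsilon)$.

In both cases $U_{k+1}\le\max\{\gamma U_k,1+O(\varepsilon)\}$, uniformly in $\tau$. The lemma follows. □

We can now exclude all persistent large oscillations of the stepsizes.

**Lemma 3.4.** *For large $k$, $\ \alpha_kL=2+O(\varepsilon)$.*

*Proof.* Choose $k_0$ such that $\nu_k\ge1$ and Lemmas 3.2 and 3.3 apply for all $k\ge k_0$. Put $\rho_k:=\|Hv_k\|/\|v_k\|\ge2$. We first prove three implications for $k\ge k_0$. In each, the constant in the conclusion depends only on $\mu$ and on the constant in the hypothesis.

**(a)** *If $\alpha_k<\sigma$ and $\|Hv_{k+1}\|\le1+O(\varepsilon)$, then $\nu_k\le1+O(\varepsilon)$ and $\rho_{k+1}\le2+O(\varepsilon)$.*

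Write $\nu=\nu_k$ and $N_j=\|(H/\nu-I)^jv_k\|$. Lemma 3.2 gives
$$2\mu N_0+2(1-\mu)N_1=(1+O(\varepsilon))\nu.$$
Lemmas 2.3 and 3.3, together with (3.4), give
$$N_0+N_1\le(1+O(\varepsilon))\nu.$$
Subtract $2\mu$ times the second relation from the first. Since $1-2\mu>0$, we obtain $N_1\ge(\frac12-O(\varepsilon))\nu$, and then $N_0\le(\frac12+O(\varepsilon))\nu$. By the Cauchy–Schwarz inequality $N_1^2\le N_0N_2$, so
$$\|v_{k+1}\|=c_kN_2\ge\big(\tfrac12-O(\varepsilon)\big)\nu.$$
Hence $\nu\rho_{k+1}\le2+O(\varepsilon)$. As $\nu\ge1$ and $\rho_{k+1}\ge2$, both conclusions follow.

**(b)** *If $\rho_k\le2+O(\varepsilon)$, then $\|Hv_k\|\le1+O(\varepsilon)$.*

The tangent to the convex function $\psi^2$ at $2$ is $4-12(\lambda-2)$, which is negative for $\lambda>5$. Thus, for every $\lambda>2$,
$$\psi_3(\lambda)^2\ge4-12(\lambda-2)\ge16-3\lambda^2.$$
Lemma 3.3 now gives $(16-3\rho_k^2)\|v_k\|^2\le1+O(\varepsilon)$. Therefore $\|v_k\|\le\frac12+O(\varepsilon)$, which proves (b).

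**(c)** *If $\nu_k\le1+2\varepsilon$, then $\|Hv_k\|\le1+O(\varepsilon)$.*

For $\lambda>2$,
$$2\mu\nu_k+2(1-\mu)|\lambda-\nu_k|=\lambda+(1-2\mu)(\lambda-2\nu_k)\ge(1-2\varepsilon)\lambda.$$
So $(1-2\varepsilon)\|Hv_k\|\le T_{\nu_k}(v_k)\le1+O(\varepsilon)$.

We next observe that there are arbitrarily large $n$ with $\alpha_n<\sigma$ and $\nu_{n+1}\le1+2\varepsilon$. If $\alpha_k=\sigma$ only finitely often, this follows from (3.3). Otherwise, Lemma 3.1(iii) gives arbitrarily large $n$ with $\alpha_n<\sigma=\alpha_{n+1}$, and $1/\sigma\le1+\varepsilon$. For each such $n\ge k_0$, (c) and (a) give
$$\rho_{n+1}\le2+C_1\varepsilon.$$

This bound propagates backwards with the same constant. Suppose that $k\ge k_0$ and $\rho_{k+1}\le2+C_1\varepsilon$. By (b), $\|Hv_{k+1}\|\le1+C_2\varepsilon$. Hence $\nu_k\le1+C_3\varepsilon$, by (a) if $\alpha_k<\sigma$, and by $1/\sigma\le1+\varepsilon$ if $\alpha_k=\sigma$. We may assume that $C_3\varepsilon\le1$. Lemma 2.2 then gives
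$$\rho_k\le\rho_{k+1}\le2+C_1\varepsilon.$$
Since $n$ is arbitrarily large, we conclude that $1\le\nu_k\le1+C_3\varepsilon$ for all $k\ge k_0$.

Finally, $L\ge2$ because $v_k\ne0$ for all $k$. If $2<\lambda<L$, the nonzero vectors $E([\lambda,\infty))g_k$ have their norms multiplied by at least $(\lambda/(1+C_3\varepsilon)-1)^2$ at each step $k\ge k_0$. By Lemma 3.1(i), this factor is at most $1+O(\varepsilon)$. Hence $L=2+O(\varepsilon)$, and the lemma follows. □

It remains to study gradients concentrated at the two ends of the spectrum. Put $\kappa=m/L$. Suppose that $g=g^-+g^+$, where $Hg^-=mg^-$, $Hg^+=Lg^+$ and $\|g^+\|=\delta s\|g^-\|$. Then (3.1) is equivalent to $\Theta(\alpha L,s)\le0$, where
$$\begin{aligned}\Theta(t,s):={}&t\Big[\mu\sqrt{(\kappa/\delta)^2+s^2}+(1-\mu)\sqrt{(\kappa/\delta)^2(1-\kappa t)^2+s^2(t-1)^2}\Big]\\&-\sqrt{1+\delta^2s^2}-\sqrt{(1-\kappa t)^2+\delta^2s^2(t-1)^2}.\end{aligned}$$
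On any fixed bounded set of $t,s\ge0$,
$$\Theta(t,s)=sR(t)-2+O(\delta+\kappa/\delta),\qquad R(t):=t\big(\mu+(1-\mu)|t-1|\big).\tag{3.5}$$

We now state the main theorem.

**Theorem 3.5.** *For every $\mu\in(0,\frac12)$ there are $\varepsilon,C>0$, depending only on $\mu$, with the following property. If $f_1$ is a convex quadratic, $f_2=0$, $g_1\neq0$ and* (H) *holds, then the stepsizes of Method 1 satisfy*
$$\limsup_{k\to\infty}\,|\alpha_k(m+L)-2|\le C(1-\theta).$$
*In particular, $\alpha_k\to2/(m+L)$ when $\theta=1$.*

*Proof.* By Lemma 3.4, $t_k:=\alpha_kL=2+O(\varepsilon)$ for large $k$. For these $k$ we have $\alpha_k<\sigma$. Also $\max\Sigma(g_k)=L$, because only points near $L/2$ can still be removed from the support.

For small $\eta>0$, apply Lemma 2.1 to the two pairs
$$(J,J')=\big([m+2\eta,\tfrac34L],\,[m,m+\eta]\big),\qquad(J,J')=\big([\tfrac34L,L-2\eta],\,[L-\eta,L]\big).$$
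Put $g_k^-=E([0,L/2])g_k$ and $g_k^+=g_k-g_k^-$. Since $\eta$ is arbitrary,
$$\|(H-m)g_k^-\|+\|(H-L)g_k^+\|=o(\|g_k\|).\tag{3.6}$$

By Lemma 3.1(i), $s_k:=\|g_k^+\|/(\delta\|g_k^-\|)=O(1)$. From (3.2) and (3.6),
$$\Theta(\alpha_k'L,s_k)=o(1),\qquad s_{k+1}=s_k\Big(\frac{t_k-1}{1-\kappa t_k}\Big)^2+o(1).\tag{3.7}$$
We have $\kappa/\delta\le\varepsilon$ and $R(2)=2$. Hence (3.5) gives $s_k=1+O(\varepsilon)$ for large $k$.

The function $\Theta$ is smooth in $(t,s,\delta,\kappa/\delta)$ near $(2,1,0,0)$. Within distance $O(\varepsilon)$ of $(t,s)=(2,1)$, it satisfies
$$\partial_t\Theta=3-2\mu+O(\varepsilon),\qquad\partial_s\Theta=2+O(\varepsilon).$$
Let $t^*=2/(1+\kappa)$, so that $t^*-1=1-\kappa t^*$. Let $s^*=1+O(\varepsilon)$ solve $\Theta(t^*,s^*)=0$. Since $\alpha_k'L-t_k=O(1-\theta)$, the mean value theorem turns (3.7) into
$$t_k-t^*=-\Big(\frac2{3-2\mu}+O(\varepsilon)\Big)(s_k-s^*)+O(1-\theta)+o(1),$$
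$$s_{k+1}-s_k=(2+O(\varepsilon))(t_k-t^*)+o(1).$$
Combining these relations gives
$$|s_{k+1}-s^*|\le\Big(\frac{1+2\mu}{3-2\mu}+O(\varepsilon)\Big)|s_k-s^*|+O(1-\theta)+o(1).$$
For $\mu<\frac12$ and small $\varepsilon$, the coefficient is bounded by a number less than $1$ that depends only on $\mu$. Therefore $\limsup_k|s_k-s^*|=O(1-\theta)$, and so $\limsup_k|t_k-t^*|=O(1-\theta)$. This is the assertion, because $\alpha_k(m+L)-2=(1+\kappa)(t_k-t^*)$. □

We next show that the range of weights is exact. The reason is the identity
$$(t-1)^2R\Big(\frac t{t-1}\Big)-R(t)=(2\mu-1)\,t(t-2)\qquad(t>1).\tag{3.8}$$
Note also that $R$ is strictly increasing on $[0,\infty)$ when $\mu\ge\frac12$.

**Theorem 3.6.** *Let $\mu\in[\frac12,1)$, $\theta\in(0,1)$, $\sigma>0$, $j\in\mathbb N$ and $t=1+\theta^{-j}$. There is $\varepsilon_1>0$ with the following property. If $\delta\le\varepsilon_1$, $0<\sigma m\le\varepsilon_1\delta$, $L=t/\sigma-m$ and $H=\operatorname{diag}(m,L)$, then for a nonempty open set of starting points,*
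$$\alpha_k=\sigma\quad(k\text{ odd}),\qquad\alpha_k=\sigma\theta^j\quad(k\text{ even}).$$
*Thus $\limsup_k\alpha_k(m+L)=t$. Since $j$ is arbitrary, Theorem 3.5 extends to no $\mu\in[\frac12,1)$.*

*Proof.* Put $t'=t\theta^j=t/(t-1)$. Choose $s'$ with
$$s'R(t')<2<s'R(t'/\theta),$$
and put $s=s'/(t-1)^2$. By (3.8), $sR(t)\le s'R(t')<2$.

Consider the limiting test given by (3.5). At the ratio $s$, it accepts the first trial $t$, and the ratio becomes $s(t-1)^2=s'$. At the ratio $s'$, it rejects $t,t\theta,\dots,t\theta^{j-1}$ and accepts $t'$.

These finitely many inequalities are strict. Hence, for small $\varepsilon_1$ and all initial ratios near $s$, the actual linesearch returns $\alpha_1=\sigma$ and $\alpha_2=\sigma\theta^j$.

Since $1/\alpha_1+1/\alpha_2=m+L$, the polynomial $(1-\alpha_1\lambda)(1-\alpha_2\lambda)$ takes the same value at $m$ and $L$. Thus $g_3$ is a positive multiple of $g_1$. The test (3.1) is homogeneous in $g$, so the two steps repeat forever. □

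In this example $m+L$ is matched to the grid. Just above the threshold, neither this matching nor the restriction to the plane is needed for locking to fail.

**Proposition 3.7.** *Fix $K\ge3$ and $\eta\in(0,1)$. There is $\mu_1>\frac12$ such that each $\mu\in(\frac12,\mu_1)$ admits $\varepsilon_1>0$ with the following property. Let $H$ be a positive definite matrix with extreme eigenvalues $m$ and $L$, and suppose that*
$$\sigma L=K,\qquad\max\{\delta,\ 1-\theta,\ \sigma m/\delta\}\le\varepsilon_1.$$
*If $K<4+2\sqrt2$, or if $H$ has no other eigenvalues, then for a nonempty open set of starting points, $\alpha_k\ge(1-\eta)\sigma$ for all odd $k$.*

*Proof.* The limiting test defines the stepsize $t(s)=\min\{K,R^{-1}(2/s)\}$ and the next ratio $G(s)=s(t(s)-1)^2$. Both are jointly continuous in $s>0$ and $\mu\in[\frac12,1)$. Put $s_0=4/K^2$.

For $\mu=\frac12$ we have $R(t)=t^2/2$ on $[1,\infty)$. For $s$ near $s_0$, this gives
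$$G(G(s))=\begin{cases}s,&s\ge s_0,\\ \big(2-(K-1)\sqrt s\big)^2,&s\le s_0.\end{cases}$$
Choose a small $h>0$, and then $h'\in(0,h)$ such that $G\circ G$ maps $[s_0-h',s_0]$ into $[s_0,s_0+h/2]$. Put $V=[s_0-h',s_0+h]$. By taking $h$ and then $\mu_1-\frac12$ small, we make $t(s)$ and $t(G(s))$ as close as we wish to $K$ and $K/(K-1)$ on $V$.

Let $\mu\in(\frac12,\mu_1)$. By continuity, $G\circ G>s_0-h'$ on $V$, and $G\circ G<s_0+h$ on $[s_0-h',s_0+h/2]$. On the rest of $V$ we have $2<t<K$ and $sR(t)=2$, where $t=t(s)$. There, (3.8) gives
$$G(s)\,R\Big(\frac t{t-1}\Big)>2.$$
Hence $1<t(G(s))<t/(t-1)$, and so $G(G(s))<s$. Thus $G\circ G$ maps $V$ into its interior.

Now let $s_k=\|E(\{L\})g_k\|/(\delta\|E(\{m\})g_k\|)$, and consider the conditions
$$s_k\in V,\quad\|E((m,\tfrac L2])g_k\|\le\varepsilon_1\delta\|E(\{m\})g_k\|,\quad\|E((\tfrac L2,L))g_k\|\le\varepsilon_1\|E(\{L\})g_k\|.\tag{3.9}$$
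For $k=1$, they hold on a nonempty open set of starting points.

Suppose that (3.9) holds at $k$. As $\varepsilon_1\to0$, the tests at steps $k$ and $k+1$ converge uniformly to the limiting test. Since $R$ is strictly increasing and $\theta\to1$, the numbers $\alpha_kL$, $\alpha_{k+1}L$ and $s_{k+2}$ become uniformly close to $t(s_k)$, $t(G(s_k))$ and $G(G(s_k))$. For small $\varepsilon_1$, therefore, $\alpha_k\ge(1-\eta)\sigma$ and $s_{k+2}\in V$.

If $H$ has no other eigenvalues, this completes the induction. Otherwise, consider $\pi(\lambda)=(1-\alpha_k\lambda)(1-\alpha_{k+1}\lambda)$. Its roots lie on opposite sides of $L/2$, and $\pi(m)$ and $\pi(L)$ are close to $1$. The maximum of $|\pi|$ between the roots is close to $(K-2)^2/(4(K-1))$, which is less than $1$ for $3\le K<4+2\sqrt2$. Hence $|\pi|\le\pi(m)$ on $[m,L/2]$ and $|\pi|\le\pi(L)$ on $[L/2,L]$. Since $g_{k+2}=\pi(H)^2g_k$, all of (3.9) holds at $k+2$. □

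**Remark 3.8.** Theorem 3.5 also applies to the inertial algorithm [6, Method 5] if its inertial parameters vanish from some index on, with $m$ and $L$ defined from that index. We have not computed $\varepsilon$. The results do not cover the experiments of [6], which use $\mu=\frac12$ in the comparisons, $\delta=0.1$ and an $\ell_1$ term.

## 4. Applications

In this section $f_1(x)=\frac12\|Ax-y\|^2$ and $f_2=0$, so $H=A^*A$.

### 4.1. Image restoration problems

**Example 4.1.** Let $A$ be convolution with a Gaussian probability density on $L^2(\mathbb R^2)$. Let $y=Ax^\dagger$, and suppose that $x_1-x^\dagger$ is nonzero and has compact support.

The Fourier transform of $x_1-x^\dagger$ is analytic, so it is nonzero almost everywhere. The spectral measure of $g_1$ therefore has no atoms and has support $[0,1]$. Hence $m=0$ and $L=1$.

For $\mu<\frac12$ and $\delta,1-\theta\le\varepsilon$, Theorem 3.5 gives
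$$\limsup_{k\to\infty}|\alpha_k-2|\le C(1-\theta)\qquad\text{for every }\sigma\ge3.$$
The bounds of [6] give $\delta\theta\le\alpha_k\le\sigma$ for this problem.

### 4.2. Regression problems

For a design matrix $A$ of full column rank we have $m>0$, and the stepsizes determine the linear rate.

**Corollary 4.2.** *Under the hypotheses of Theorem 3.5, with $m>0$, every limit point of $-\frac1k\log\|g_k\|$ has the form*
$$\big(1+O(1-\theta)\big)\cdot2\log\frac{L+m}{L-m}.$$

*Proof.* In the proof of Theorem 3.5, $\|g_k^-\|\le\|g_k\|\le2\|g_k^-\|$ for large $k$. By (3.6),
$$\|g_{k+1}^-\|=\big((1-\alpha_km)^2+o(1)\big)\|g_k^-\|.$$
Take logarithms, average, and apply Theorem 3.5. □

This rate is about $4m/L$. Up to the factor $1+O(1-\theta)$, it is the rate of two gradient steps with the best constant stepsize.

In contrast, the orbits of Theorem 3.6 satisfy $g_{k+2}=(1-\sigma m)^2(1-\sigma\theta^jm)^2g_k$. Their rate is at least $\sigma m=tm/(m+L)$. It exceeds the rate above by a factor of about $t/4$, which can be arbitrarily large.

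## 5. Conclusions

For convex quadratics under Hypothesis (H), the weight in the linesearch of [6] has an exact threshold. Below $\frac12$, the stepsizes lock onto $2/(m+L)$ up to the resolution of the grid, although the method is given neither $m$ nor $L$. In this regime, changing $\sigma$, $\delta$ or $\mu$ has no further effect on the asymptotic linear rate. From $\frac12$ on, locking can fail, and on some problems the method sustains much longer steps and converges much faster. We have not determined the behaviour for moderate tolerances, or for typical starting points when $\mu\ge\frac12$.
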